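# On Traces of Graph Families and a Second-Order Shearer Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy bound on $\mathsf H$-intersecting graph families uses the intersection property only through one consequence: for every vertex coloring with $k=\chi(\mathsf H)-1$ colors, the trace of the family on the monochromatic pairs has density at most $1/2$. We ask how dense a family with this trace property can be when no intersection property is assumed. Shearer's lemma gives the upper bound $2^{-k}$. We prove that the answer is $2^{-(1-o(1))\binom{k+1}{2}}$ as $k\to\infty$, uniformly in the number $n>k$ of vertices. Fixing a clique is therefore optimal to first order in the exponent. More generally, for fixed $p\in[1/2,1)$ and $d\to\infty$, every graph family of $p$-biased measure at least $p^d$ has a nearly full trace for some coloring with $(1+o(1))\sqrt{2d}$ colors. The main tool is a second-order form of Shearer's inequality, valid for a suitably chosen distribution on the family. As an application, for fixed $r\ge2$ and $1/2\le p\le1-1/r$, every $r$-wise $\mathsf H$-intersecting family has $p$-biased measure at most $p^{(1-o(1))\binom{\chi(\mathsf H)}2}$ as $\chi(\mathsf H)\to\infty$.

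**2020 Mathematics Subject Classification.** 05D05, 05C15, 05D40, 94A17.

## 1 Introduction

A family $\mathcal G$ of graphs on $[n]$ is *$\mathsf H$-intersecting* if any two of its members, not necessarily distinct, share a copy of $\mathsf H$. Its *density* is $|\mathcal G|/2^{\binom n2}$. Its *trace* on a set $S$ of pairs consists of the sets $G\cap S$ with $G\in\mathcal G$, and the density of the trace is measured among all subsets of $S$. Color the vertices arbitrarily with $k=\chi(\mathsf H)-1$ colors, and let $S$ be the set of monochromatic pairs. Every copy of $\mathsf H$ meets $S$, so the trace of an $\mathsf H$-intersecting family on $S$ has density at most $1/2$. We call a family *$k$-thin* if this conclusion holds for every $k$-coloring.

Simonovits and Sós conjectured that triangle-intersecting families have density at most $1/8$. Chung, Graham, Frankl, and Shearer [1] obtained the bound $1/4$ by combining 2-thinness with Shearer's lemma. Sason [2] extended the argument to every nonempty graph $\mathsf H$ and obtained $2^{-(\chi(\mathsf H)-1)}$.

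Sharp results came from Fourier analysis. Ellis, Filmus, and Friedgut [3] proved the bound $1/8$ and conjectured the bound $2^{-\binom t2}$ for $K_t$-intersecting families. Berger and Zhao [4] settled $t=4$, Mani and Zhang settled $t=5$ (see [5]), and Fang and Huang [5] settled all sufficiently large $t$. Keller and Lifshitz [6] showed that no such bound holds for the $p$-biased measure when $p>1/2$.

For large cliques, the entropy argument thus gives a linear exponent where the truth is quadratic. The loss could arise in passing from intersections to traces, or in applying Shearer's lemma. To tell which, one must know how dense a $k$-thin family can be. This question does not appear to have been considered.

It is also a question about influential coalitions, in the sense of [7, 8]. The density of the trace on $S$ is the probability that the pairs outside $S$ can force membership in $\mathcal G$ after the pairs in $S$ have been decided at random. Those papers seek influential coalitions of small size, whereas we seek one of small chromatic number. Conditions of this kind can be much weaker than intersection conditions. For fixed bipartite $\mathsf H$, the functions of Ajtai and Linial [9] give families of density $1/2+o(1)$ whose trace outside every $\mathsf H$-free graph has density $1/2+o(1)$. Yet if $\mathsf H$ contains a cycle, the density of $\mathsf H$-intersecting families is bounded away from $1/2$, as shown by Gillott [10].

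The first part of this paper refines Shearer's lemma. For a subset of the cube of density $2^{-d}$, that lemma gives an expected trace density of at least $2^{-qd}$ on a $q$-random set of coordinates. We show that, for fixed $\varepsilon>0$, this improves to $2^{-O(q^2d)}$ once at most $(1+\varepsilon)d$ coordinates are set aside. The underlying entropy inequality also holds for the monochromatic pairs of a random coloring.

The second part answers the question asymptotically. As $k\to\infty$, the largest density of a $k$-thin family is $2^{-(1-o(1))\binom{k+1}2}$. To first order in the exponent, the whole loss therefore occurs in Shearer's lemma. We also bound the largest trace for any prescribed number of colors, and we treat $r$-wise intersecting families for fixed $r$ and $1/2\le p\le1-1/r$. For pairwise $K_t$-intersecting families, [5] gives a sharper conclusion from a stronger hypothesis. We do not determine the exact maximum for $k$-thin families, and we obtain no improvement for small $k$.

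Several ingredients have precedents. Our choice of distribution is an entropic version of passing to a maximal restriction, as in [11]. The resulting property is a form of entropic independence [12]. Approximation by product measures through conditioning is used in [13, 14]. Lemma 4.3 is an analogue, for random cuts, of the "it ain't over till it's over" theorem [15], and its martingale proof is in the spirit of [16].

Section 2 collects definitions and standard facts. Section 3 proves the second-order Shearer inequality, and Section 4 applies it to graph families.

## 2 Preliminaries

Subsets of a finite set $E$ are identified with vectors in $\{0,1\}^E$. For $\mathcal G\subseteq\{0,1\}^E$ and $S\subseteq E$, put $\operatorname{tr}_S\mathcal G=\{x_S:x\in\mathcal G\}$. A product measure and its marginals are denoted by the same symbol. For any product measure $\pi$, the quantity $\pi(\operatorname{tr}_S\mathcal G)$ can only increase when $S$ shrinks. We write $\mu_p$ for the product measure with all marginals equal to $p$, and $\mu=\mu_{1/2}$.

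### 2.1 Shearer's inequality and total correlation

Logarithms are natural. We use the standard properties of entropy $H$, mutual information $I$, and relative entropy $D$; see [17]. When $S$ is random, a quantity such as $H(X_S)$ is computed for each fixed $S$ and then averaged.

**Proposition 2.1 (Shearer's lemma [1]; see [2] for this form).** *Let $X$ be a random vector in $\{0,1\}^E$. If a random set $S\subseteq E$ contains each element with probability at least $q$, then $\mathbb E\,H(X_S)\ge qH(X)$.*

The *total correlation* of $X_S$ is
$$\mathrm{TC}(X_S)=\sum_{e\in S}H(X_e)-H(X_S).$$
By the chain rule, it is nondecreasing in $S$ and satisfies
$$\mathrm{TC}(X_S)\le\sum_{e\in S}I(X_e;X_{S\setminus\{e\}}).\tag{1}$$
It equals the relative entropy of the law of $X_S$ from the product $\pi$ of its marginals. If $X$ takes values in $\mathcal G$, the data processing inequality therefore gives
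$$\pi(\operatorname{tr}_S\mathcal G)\ge \exp\bigl(-\mathrm{TC}(X_S)\bigr).\tag{2}$$

### 2.2 Thin families of graphs

For graph families, $E=\binom{[n]}2$. A *$k$-coloring* is any map $c:[n]\to[k]$, and $S(c)$ denotes its set of monochromatic pairs.

**Definition 2.2.** A family $\mathcal G$ is *$k$-thin* if $\mu(\operatorname{tr}_{S(c)}\mathcal G)\le1/2$ for every $k$-coloring $c$. Let $\sigma_k$ be the supremum of the densities of $k$-thin families, over all $n$.

Apply Proposition 2.1 to a uniform member of $\mathcal G$ and a uniformly random $k$-coloring. Since $H(X_S)\le\log|\operatorname{tr}_S\mathcal G|$, some $k$-coloring satisfies
$$\mu(\operatorname{tr}_{S(c)}\mathcal G)\ge\mu(\mathcal G)^{1/k}.\tag{3}$$
Thus $\sigma_k\le2^{-k}$, which is the bound of [1, 2]. Those papers average over balanced colorings only. Definition 2.2 keeps all colorings, since for $n=2k$ a fixed spanning star already halves the trace of every balanced one.

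**Example 2.3.** The graphs containing a fixed $K_{k+1}$ form a $k$-thin family, so $\sigma_k\ge2^{-\binom{k+1}2}$. The graphs containing at least one of two fixed disjoint copies of $K_{k+2}$ also form a $k$-thin family, because each copy has at least two monochromatic edges. The latter family has two edge-disjoint members. Bounds for intersecting families therefore do not apply to thin families.

**Question 2.4.** How does $\sigma_k$ decay with $k$?

### 2.3 Two facts about measures

Let $\pi$ be a product measure with marginals in $[\eta,1-\eta]$, where $\eta>0$. Every function has an orthonormal expansion $f=\sum_J\hat f(J)\phi_J$, where $\phi_J$ is the product of the standardized coordinates in $J$. If $\hat f(J)=0$ for all $|J|>s$, then hypercontractivity [18, Chapter 10] gives
$$\mathbb E_\pi f^4\le(9/\eta)^s\,(\mathbb E_\pi f^2)^2.\tag{4}$$

Next, let $\rho,\lambda$ be probability measures with full support on a finite set, and suppose that $\max(\rho/\lambda)\le\kappa\min(\rho/\lambda)$. Then every set $A$ satisfies
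$$\rho(A)\le\lambda(A)^{1/\kappa}.\tag{5}$$
Indeed, for nonempty $A$, Bernoulli's inequality gives
$$\frac1{\lambda(A)}=1+\frac{\lambda(A^c)}{\lambda(A)}\le1+\kappa\,\frac{\rho(A^c)}{\rho(A)}\le\rho(A)^{-\kappa}.$$

## 3 A second-order Shearer inequality

Shearer's lemma is usually applied to a uniform member of the family. This section replaces the uniform distribution by one that is rewarded for having biased marginals.

**Proposition 3.1.** *For $p\in[1/2,1)$ and $\gamma\in(0,1/2]$, there is $\eta\in(0,1-p)$ with the following property. If $\mathcal G\subseteq\{0,1\}^E$ and $\mu_p(\mathcal G)\ge p^d$, then there is a random vector $X\in\mathcal G$, with marginals $p_e=\Pr(X_e=1)$, such that:*

1. *The set $F=\{e:p_e\notin[\eta,1-\eta]\}$ has at most $(1-\gamma)^{-2}d$ elements.*
2. *$\mathrm{TC}(X)\le d$ and $\sum_e(p_e-p)^2\le d$.*
3. *For all disjoint $T,U\subseteq E$,*
$$\gamma\sum_{e\in U}I(X_T;X_e)\le I(X_T;X_U).\tag{6}$$

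*Proof.* Write $D(x\|p)$ for the binary relative entropy. Let the law $\nu$ of $X$ minimize the continuous function
$$\Psi(\nu)=D(\nu\|\mu_p)-\gamma\sum_eD(p_e\|p)=\mathrm{TC}(X)+(1-\gamma)\sum_eD(p_e\|p)$$
over all probability measures on $\mathcal G$. Comparison with $\mu_p(\,\cdot\mid\mathcal G)$ shows that $\Psi(\nu)\le d\log(1/p)\le d$. Item 2 now follows from Pinsker's inequality $D(x\|p)\ge2(x-p)^2$.

Both $D(0\|p)$ and $D(1\|p)$ are at least $\log(1/p)$. Choose $\eta$ so small that $D(x\|p)\ge(1-\gamma)\log(1/p)$ whenever $x\notin[\eta,1-\eta]$. The bound on $\Psi(\nu)$ then gives Item 1.

Let $W$ be any finite random variable jointly distributed with $X$. Each conditional law $\nu^W$ of $X$ is supported on $\mathcal G$, so minimality gives
$$0\le\mathbb E\,\Psi(\nu^W)-\Psi(\nu)=I(W;X)-\gamma\sum_eI(W;X_e).$$
Choose $W$ conditionally independent of $X$ given $X_U$, with $(W,X_U)$ distributed as $(X_T,X_U)$. Then $I(W;X)=I(X_T;X_U)$, and $I(W;X_e)=I(X_T;X_e)$ for $e\in U$. Dropping the terms with $e\notin U$ gives (6). ∎

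We call the elements of $F$ *frozen*.

**Proposition 3.2 (Second-order Shearer inequality).** *Let $X$ satisfy (6) for all disjoint $T,U\subseteq E$.*

1. *If $S$ contains each element independently with probability $q\in(0,1/2]$, then*
$$\mathbb E\,\mathrm{TC}(X_S)\le\frac{4q^2}{\gamma}\,\mathrm{TC}(X).$$
2. *If $E=\binom{[n]}2$ and $c$ is a uniformly random $3\ell$-coloring, then*
$$\mathbb E\,\mathrm{TC}(X_{S(c)})\le\frac{3}{2\gamma\ell^2}\,\mathrm{TC}(X).$$

*Proof.* In the second case, put $S=S(c)$ and $q=1/(3\ell)$. In both cases, let
$$a_e=\mathbb E\bigl[I(X_e;X_{S\setminus\{e\}})\bigm|e\in S\bigr].$$
By (1), $\mathbb E\,\mathrm{TC}(X_S)\le q\sum_ea_e$. We shall construct random disjoint sets $T,U$, and numbers $u,\omega$, such that:

- (a) Each element belongs to $U$ with probability $u$.
- (b) Given $U$, each element outside $U$ belongs to $T$ with probability $\omega$.
- (c) Given $e\in U$, the set $T$ contains a random set having the law of $S\setminus\{e\}$ given $e\in S$.

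Suppose that this has been done, and condition on $U$. We have
$$I(X_T;X_U)\le\sum_{e\in T}H(X_e)-H(X_T\mid X_U).$$
Average this using (b), and apply Proposition 2.1 conditionally on $X_U$. This gives
$$\mathbb E\bigl[I(X_T;X_U)\bigm|U\bigr]\le\omega\Bigl(\sum_{e\notin U}H(X_e)-H(X)+H(X_U)\Bigr)\le\omega\,\mathrm{TC}(X).$$
By (a), (c), and (6),
$$\gamma u\sum_ea_e\le\gamma\,\mathbb E\sum_{e\in U}I(X_T;X_e)\le\omega\,\mathrm{TC}(X).$$
Consequently,
$$\mathbb E\,\mathrm{TC}(X_S)\le\frac{q\omega}{\gamma u}\,\mathrm{TC}(X).\tag{7}$$

For Item 1, place each element independently in $U$ with probability $1/2$, in $T$ with probability $q$, and otherwise in neither. Properties (a)–(c) hold with $u=1/2$ and $\omega=2q$.

For Item 2, identify the colors with $[3]\times[\ell]$. Let $P_i$ be the set of vertices whose color has first coordinate $i$, and let $A$ be the class of the color $(3,1)$. Define
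$$U=\{vw:v\in P_1,\ w\in P_2\},\qquad T=S(c)\cup\{vw:v\in A,\ w\in P_1\cup P_2\}.$$
These sets are disjoint, and (a) holds with $u=2/9$. Given $P_1,P_2,P_3$, every pair outside $U$ belongs to $T$ with probability $1/\ell$. Hence (b) holds with $\omega=1/\ell$.

To check (c), let $c^e$ be obtained from $c$ by giving both ends of $e$ the color $(3,1)$. This coloring is independent of the event $e\in U$. By symmetry of the colors, $S(c^e)$ has the law of $S(c)$ given $e\in S(c)$. If $e\in U$, every pair in $S(c^e)\setminus\{e\}$ either belongs to $S(c)$ or joins an end of $e$ to $A$, and so it lies in $T$.

Substitution in (7) proves both items. ∎

Some hypothesis such as (6) is needed. If all coordinates of $X$ equal one fair bit, then $\mathrm{TC}(X_S)=(|S|-1)\log2$ for nonempty $S$, and the dependence on $q$ is essentially linear.

**Corollary 3.3 (Combinatorial version).** *For every $\varepsilon>0$ there is $C$ with the following property. If $\mathcal G\subseteq\{0,1\}^E$ has density at least $2^{-d}$, then there is $F\subseteq E$, with $|F|\le(1+\varepsilon)d$, such that for every $q\in(0,1]$ a $q$-random subset $S$ of $E\setminus F$ satisfies*
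$$\mathbb E\,\mu(\operatorname{tr}_S\mathcal G)\ge \exp(-Cq^2d).$$

*Proof.* Apply Proposition 3.1 with $p=1/2$ and $(1-\gamma)^{-2}\le1+\varepsilon$, and put $C=1/(\gamma\eta^2)$. If $q>\eta$, the claim follows from $\mu(\operatorname{tr}_S\mathcal G)\ge2^{-d}$.

Otherwise, sample $S'\subseteq E\setminus F$ at rate $q/(2\eta)$, and retain each of its elements with probability $2\eta$ to obtain $S$. Assign independent fair bits to $S$, and independent bits of mean $(p_e-\eta)/(1-2\eta)$ to $S'\setminus S$. Given only $S'$, the resulting vector has the product law $\pi$ with marginals $p_e$. If it lies in $\operatorname{tr}_{S'}\mathcal G$, then its restriction to $S$ lies in $\operatorname{tr}_S\mathcal G$. Hence, by (2),
$$\mathbb E\bigl[\mu(\operatorname{tr}_S\mathcal G)\bigm|S'\bigr]\ge\pi(\operatorname{tr}_{S'}\mathcal G)\ge\exp\bigl(-\mathrm{TC}(X_{S'})\bigr).$$
Jensen's inequality and Proposition 3.2 complete the proof. ∎

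## 4 Traces of graph families

This section proves the main result and derives its consequences.

**Proposition 4.1.** *For $p\in[1/2,1)$ and $\varepsilon\in(0,1)$, there is $d_0$ such that the following holds for all $d\ge d_0$ and all $n$. If $\mathcal G$ is a family of graphs on $[n]$ with $\mu_p(\mathcal G)\ge p^d$, then some coloring $c$ with at most $(1+\varepsilon)\sqrt{2d}$ colors satisfies*
$$\mu_p(\operatorname{tr}_{S(c)}\mathcal G)\ge1-\varepsilon.$$

The coloring is built by successive refinements. By Proposition 3.2, a random coloring with a small multiple of $\sqrt d$ colors gives a trace of constant measure under a tilted product measure $\pi$. Lemma 4.3 raises that constant to nearly 1, and Lemma 4.4 replaces $\pi$ by $\mu_p$. Finally, the frozen pairs are colored properly. This last step accounts for almost all the colors.

### 4.1 Three coloring lemmas

Fix $R\subseteq E$ and an ordering of the vertices, which we label $1,\dots,n$. Put $R_v=\{uv\in R:u<v\}$. For $x\in\{0,1\}^R$, let $x_{<v}$ be its restriction to $R_1\cup\dots\cup R_{v-1}$.

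A *sequential coloring* chooses $c(v)$ uniformly from a nonempty finite list $L_v$ determined by the earlier colors. For $j\in L_v$, define the block
$$B_{v,j}=\{uv\in R_v:c(u)=j\}.$$
These blocks are disjoint, and $R_v\cap S(c)=B_{v,c(v)}$.

**Lemma 4.2.** *Let $\rho,\lambda$ be probability measures with full support on $\{0,1\}^R$, where $\lambda$ is a product measure. Let $c$ be a sequential coloring. Suppose that*
$$\rho\bigl(x_{B_{v,j}}\in A_j\text{ for all }j\in L_v\bigm|x_{<v}\bigr)\le\frac1{|L_v|}\sum_{j\in L_v}\lambda(A_j)\tag{8}$$
*for every $v$, every possible choice of earlier colors, every $x_{<v}$, and all $A_j\subseteq\{0,1\}^{B_{v,j}}$. Then every $\mathcal A\subseteq\{0,1\}^R$ satisfies*
$$\mathbb E\,\lambda(\operatorname{tr}_{R\cap S(c)}\mathcal A)\ge\rho(\mathcal A).$$

*Proof.* Let $y\sim\lambda$ be independent of $c$. For a nonnegative function $\psi$ on $\{0,1\}^{R_v}$, apply (8) to the projections of the level set $\{\psi>s\}$, and integrate over $s>0$. For fixed earlier colors, this gives
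$$\mathbb E_\rho[\psi\mid x_{<v}]\le\mathbb E_{c(v),\,y}\max\{\psi(z):z=y\text{ on }R_v\cap S(c)\}.\tag{9}$$

We claim that every nonnegative function $f$ of the coordinates in $R_{\le v}=R_1\cup\dots\cup R_v$ satisfies
$$\mathbb E_\rho f\le\mathbb E_{c,\,y}\max\{f(x):x=y\text{ on }R_{\le v}\cap S(c)\}.$$
This is trivial for $v=1$. For the inductive step, put $g=\mathbb E_\rho[f\mid x_{<v}]$. By induction, $\mathbb E_\rho f\le\mathbb E\,g(x^*)$, where $x^*$ maximizes $g$ among the vectors agreeing with $y$ on $R_{\le v-1}\cap S(c)$. The vector $x^*$ depends only on the earlier colors and on $y_{<v}$. Condition on these, and apply (9) with $x_{<v}=x^*$ and $\psi=f(x^*,\cdot)$. This proves the claim.

Taking $v=n$ and $f=\mathbf 1_{\mathcal A}$ proves the lemma. ∎

For $Z\subseteq[n]$, let $R-Z$ denote the set of pairs in $R$ that avoid $Z$.

**Lemma 4.3.** *For $\alpha,\eta,\gamma\in(0,1)$, there is $z_0$ with the following property. Let $\pi$ be a product measure on $\{0,1\}^R$ with marginals in $[\eta,1-\eta]$, and let $\pi(\mathcal A)\ge\alpha$. Then there is a set $Z$ of at most $z_0$ vertices such that a uniformly random 4-coloring $c$ satisfies*
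$$\mathbb E\,\pi(\operatorname{tr}_{(R-Z)\cap S(c)}\mathcal A)\ge1-\gamma.$$

*Proof.* Put $\xi=\gamma/12$. Choose an integer $s$, and then $\zeta>0$, so that
$$\frac{4\cdot2^{-\sqrt s}}{\alpha}+\frac{16(9/\eta)^s\zeta}{\alpha\xi^2}\le\frac{\gamma^2}4.\tag{10}$$

*The exceptional vertices.* Let $f=\mathbf 1_{\mathcal A}/\pi(\mathcal A)$, so that $\hat f(\emptyset)=1$ and $\sum_J\hat f(J)^2\le1/\alpha$. Write $V(J)$ for the set of vertices covered by $J$, and define
$$Z=\Bigl\{v:\sum_{|J|\le s,\ v\in V(J)}\hat f(J)^2>\zeta\Bigr\}.$$
Then $|Z|\le z_0:=2s/(\alpha\zeta)$.

*The first two-coloring.* Write $c=(c',c'')$, where $c'$ and $c''$ are independent uniform 2-colorings. Put
$$Q=(R-Z)\cap S(c'),\qquad h=\mathbb E_\pi[f\mid x_Q]=\sum_{J\subseteq Q}\hat f(J)\phi_J.$$
As a subset of $\{0,1\}^Q$, the set $\{h>0\}$ equals $\operatorname{tr}_Q\mathcal A$. Write $h=1+\sum_v\Delta_v$, where $\Delta_v$ collects the terms with $\max V(J)=v$. These are the martingale differences of $h$ under vertex exposure. Split $\Delta_v=\Delta_v^{\rm lo}+\Delta_v^{\rm hi}$ according to whether $|J|\le s$ or $|J|>s$.

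The definition of $Z$ gives $\mathbb E_\pi(\Delta_v^{\rm lo})^2\le\zeta$ for every $v$. By (4),
$$\sum_v\mathbb E_\pi(\Delta_v^{\rm lo})^4\le(9/\eta)^s\zeta/\alpha.$$
If a maximal forest in $J$ has $j$ edges, then $|J|\le j^2$ and $\Pr(J\subseteq S(c'))=2^{-j}$. Therefore
$$\mathbb E_{c'}\sum_v\mathbb E_\pi(\Delta_v^{\rm hi})^2\le2^{-\sqrt s}/\alpha.$$
Considering which of the two summands is larger in absolute value gives
$$\Delta_v^2\,\mathbf 1_{\{|\Delta_v|>\xi\}}\le4(\Delta_v^{\rm hi})^2+16(\Delta_v^{\rm lo})^4/\xi^2.$$
By (10), the quantity $\Lambda=\sum_v\mathbb E_\pi[\Delta_v^2\mathbf 1_{\{|\Delta_v|>\xi\}}]$ thus satisfies $\mathbb E_{c'}\Lambda\le\gamma^2/4$.

*Truncation.* Fix $c'$, and define
$$\Delta'_v=\Delta_v\mathbf 1_{\{|\Delta_v|\le\xi\}}-\mathbb E_\pi\bigl[\Delta_v\mathbf 1_{\{|\Delta_v|\le\xi\}}\bigm|x_{<v}\bigr],\qquad M_v=1+\sum_{u\le v}\Delta'_u.$$
Then $M$ is a martingale with increments bounded by $2\xi$. The difference $\Delta_v-\Delta'_v$ is the conditionally centered version of $\Delta_v\mathbf 1_{\{|\Delta_v|>\xi\}}$. By orthogonality, $\mathbb E_\pi(M_n-h)^2\le\Lambda$.

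Let $\widetilde M$ be $M$ stopped when it first falls below $6\xi$. Then $\widetilde M_v\ge4\xi$ and $\widetilde M_v/\widetilde M_{v-1}\in[2/3,4/3]$. Thus $\rho=\widetilde M_n\pi$ is a probability measure with full support on $\{0,1\}^Q$. At every point, either $\widetilde M_n<6\xi$ or $\widetilde M_n=M_n$. Hence
$$\rho(h=0)\le6\xi+\mathbb E_\pi|M_n-h|\le\gamma/2+\sqrt\Lambda.$$

*The second two-coloring.* Under $\rho$, the conditional law of $x_{Q_v}$ given $x_{<v}$ has density $\widetilde M_v/\widetilde M_{v-1}$ with respect to $\pi$. By (5) with $\kappa=2$, it gives a product set $A_1\times A_2$ probability at most
$$\sqrt{\pi(A_1)\pi(A_2)}\le\tfrac12\bigl(\pi(A_1)+\pi(A_2)\bigr).$$
Lemma 4.2 therefore applies to $c''$ on $Q$, with $\lambda=\pi$, and gives
$$\mathbb E_{c''}\,\pi(\operatorname{tr}_{Q\cap S(c'')}\mathcal A)\ge\rho(h>0)\ge1-\gamma/2-\sqrt\Lambda.$$
Since $\mathbb E_{c'}\sqrt\Lambda\le\gamma/2$, averaging over $c'$ completes the proof. ∎

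**Lemma 4.4.** *Let $\gamma\in(0,1/2]$, $\theta>0$, and $K_0=\lceil2\exp(1/(\gamma\theta))\rceil$. Let $c_0$ be a coloring with classes $W_1,W_2,\dots$, and let $R\subseteq S(c_0)$. Let $\pi$ be a product measure on $\{0,1\}^R$ with marginals $p_e\in(0,1)$, and let $p\in(0,1)$. Put*
$$w_e=\Bigl|\log\frac{p_e}{1-p_e}-\log\frac p{1-p}\Bigr|,\qquad b_i=\Bigl(2\sum_{e\in R,\ e\subseteq W_i}w_e^2\Bigr)^{1/2},\qquad K_i=\lceil\theta b_i\rceil+K_0.$$
*There is a random refinement $c$ of $c_0$, splitting each $W_i$ into at most $K_i$ classes, such that:*

1. *Each pair in $W_i$ remains monochromatic with probability at most $1/((1-\gamma)K_i)$.*
2. *Every $\mathcal A\subseteq\{0,1\}^R$ satisfies $\mathbb E\,\mu_p(\operatorname{tr}_{R\cap S(c)}\mathcal A)\ge\pi(\mathcal A)$.*

*Proof.* Regard $w_e$ as the weight of $e$. By Cauchy–Schwarz, the pairs of $R$ inside a nonempty set $U\subseteq W_i$ have total weight at most $|U|b_i/2$. Some vertex of $U$ therefore has weighted degree at most $b_i$ in $U$. By repeatedly placing such a vertex last, we obtain an ordering in which $R_v$ has weight at most $b_i$ for every $v\in W_i$.

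Give each $W_i$ its own palette of $K_i$ colors. For $v\in W_i$, let $L_v$ consist of the colors $j$ in this palette for which $B_{v,j}$ has weight at most $1/(\gamma\theta)$. At most $\gamma\theta b_i\le\gamma K_i$ colors are excluded, so
$$|L_v|\ge(1-\gamma)K_i\ge\exp(1/(\gamma\theta)).$$
The resulting sequential coloring satisfies Item 1.

On a block $B$, the ratio of the maximum to the minimum of $\pi/\mu_p$ is $\exp(\sum_{e\in B}w_e)$. For $B=B_{v,j}$ with $j\in L_v$, this is at most $|L_v|$. By (5) and the arithmetic–geometric mean inequality,
$$\prod_{j\in L_v}\pi(A_j)\le\prod_{j\in L_v}\mu_p(A_j)^{1/|L_v|}\le\frac1{|L_v|}\sum_{j\in L_v}\mu_p(A_j).$$
This is (8) for $\rho=\pi$ and $\lambda=\mu_p$, so Lemma 4.2 gives Item 2. ∎

### 4.2 Proof of the main result

Write $e_F(V)$ for the number of pairs of $F$ contained in $V$.

**Lemma 4.5.** *For $p\in[1/2,1)$ and $\delta\in(0,1)$, there is $d_0$ such that the following holds for all $d\ge d_0$ and all $n$. If $\mu_p(\mathcal G)\ge p^d$, then there are a graph $F$ and a coloring $c$, with classes $V_1,\dots,V_m$, such that*
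$$m\le\delta\sqrt d,\qquad\sum_{i=1}^m\sqrt{e_F(V_i)}\le(1+\delta)\sqrt d,\qquad\mu_p(\operatorname{tr}_{S(c)\setminus F}\mathcal G)\ge1-\delta.$$

*Proof.* *Constants.* Choose $\gamma\in(0,1/2]$ so small that
$$\frac{5\gamma}\delta+\frac{(1-\gamma)^{-3/2}}{1+\delta}<1.\tag{11}$$
Take $\eta$ from Proposition 3.1, put $\theta=\gamma\eta/3$, and take $K_0$ from Lemma 4.4. Set
$$a=\frac{\gamma}{24(K_0+1)},\qquad\alpha=\exp\Bigl(-\frac3{2\gamma^2a^2}\Bigr),$$
and take $z_0$ from Lemma 4.3. These constants depend only on $p$ and $\delta$. Assume that $a\sqrt d\ge1$ and $\gamma\sqrt d\ge z_0$. Put $\ell=\lceil a\sqrt d\rceil$, so that $12\ell(K_0+1)\le\gamma\sqrt d$.

Let $X$ and $F$ be given by Proposition 3.1. Let $\pi$ be the product measure on $\{0,1\}^{E\setminus F}$ with marginals $p_e$. The derivative of $\log(x/(1-x))$ is at most $2/\eta$ on $[\eta,1-\eta]$, so the weights of Lemma 4.4 satisfy
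$$\sum_{e\notin F}w_e^2\le4d/\eta^2.\tag{12}$$

*Construction.* We build a random coloring in four steps.

- Let $c_1$ be a uniformly random $3\ell$-coloring. Proposition 3.2 gives $\mathbb E\,\mathrm{TC}(X_{S(c_1)})\le3/(2\gamma a^2)$. By Markov's inequality and (2), with probability at least $1-\gamma$ we have $\pi(\operatorname{tr}_{S(c_1)\setminus F}\mathcal G)\ge\alpha$. In that event, let $Z$ be the set that Lemma 4.3 assigns to this trace. Otherwise, let $Z=\emptyset$.
- Let $c_2$ be an independent uniform 4-coloring. Then $c_0=(c_1,c_2)$ is a uniform $12\ell$-coloring, with classes $W_1,\dots,W_{12\ell}$, possibly empty. For $R=(S(c_0)\setminus F)-Z$, Lemma 4.3 gives $\mathbb E\,\pi(\operatorname{tr}_R\mathcal G)\ge(1-\gamma)^2\ge1-2\gamma$.
- Apply Lemma 4.4 to $c_0$ and $R$, obtaining a refinement $c_3$.
- Give each vertex of $Z$ a new color of its own. Call the result $c$, and let $V_1,\dots,V_m$ be its nonempty classes.

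Since $S(c)\setminus F=R\cap S(c_3)$, Lemma 4.4 yields
$$\mathbb E\,\mu_p(\operatorname{tr}_{S(c)\setminus F}\mathcal G)\ge1-2\gamma.\tag{13}$$

*Counting classes and frozen pairs.* A given pair lies in $W_i$ with probability $(12\ell)^{-2}$. For any fixed nonnegative numbers $u_e$, Jensen's inequality therefore gives
$$\mathbb E\sum_{i=1}^{12\ell}\Bigl(\sum_{e\subseteq W_i}u_e\Bigr)^{1/2}\le\Bigl(\sum_eu_e\Bigr)^{1/2}.\tag{14}$$
By (12) and (14), $\mathbb E\sum_ib_i\le\sqrt{8d}/\eta$. Hence
$$\mathbb E\,m\le z_0+12\ell(K_0+1)+\theta\sqrt{8d}/\eta\le3\gamma\sqrt d.\tag{15}$$

Condition on $c_0$. The coloring $c_3$ has at most $K_i$ classes inside $W_i$. In expectation, they contain at most $e_F(W_i)/((1-\gamma)K_i)$ frozen pairs in total. By Cauchy–Schwarz and Jensen's inequality, the expected sum of $\sqrt{e_F(\cdot)}$ over these classes is at most $\sqrt{e_F(W_i)/(1-\gamma)}$. Separating the vertices of $Z$ does not increase this sum. Applying (14) to the indicator of $F$ gives
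$$\mathbb E\sum_{i=1}^m\sqrt{e_F(V_i)}\le\sqrt{\frac{|F|}{1-\gamma}}\le(1-\gamma)^{-3/2}\sqrt d.\tag{16}$$

By Markov's inequality and (15), (16), and (13), the three required inequalities fail with probabilities at most $3\gamma/\delta$, $(1-\gamma)^{-3/2}/(1+\delta)$, and $2\gamma/\delta$, respectively. By (11), some outcome satisfies all three. ∎

*Proof of Proposition 4.1.* Apply Lemma 4.5 with $\delta=\varepsilon/2$. A graph of chromatic number $j$ has at least $\binom j2$ edges. Thus $F[V_i]$ has a proper coloring with at most $\sqrt{2e_F(V_i)}+1$ colors. Refine every $V_i$ by such a coloring. The total number of colors is at most
$$(1+\delta)\sqrt{2d}+\delta\sqrt d\le(1+\varepsilon)\sqrt{2d}.$$
The remaining monochromatic pairs lie in $S(c)\setminus F$, so the trace on them has measure at least $1-\delta$. ∎

### 4.3 Thin families and intersecting families

We first answer Question 2.4.

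**Corollary 4.6.** *As $k\to\infty$,*
$$2^{-\binom{k+1}2}\le\sigma_k\le2^{-(1-o(1))\binom{k+1}2}.$$
*The same holds if $1/2$ in Definition 2.2 is replaced by any fixed $\beta\in[1/2,1)$.*

*Proof.* Example 2.3 gives the lower bound. Fix $\varepsilon\in(0,1-\beta)$, and put $d=k^2/(2(1+\varepsilon)^2)$. For large $k$, Proposition 4.1 shows that every family of density at least $2^{-d}$ has a trace of density greater than $\beta$ for some $k$-coloring. Letting $\varepsilon$ tend to zero gives the upper bound. ∎

**Corollary 4.7.** *Fix an integer $r\ge2$ and $p\in[1/2,1-1/r]$. Suppose that the intersection of any $r$ members of $\mathcal G$, not necessarily distinct, has chromatic number at least $t$. Then, as $t\to\infty$ and uniformly in $n$,*
$$\mu_p(\mathcal G)\le p^{(1-o(1))\binom t2}.$$

*Proof.* Fix $\varepsilon\in(0,1/r)$, put $d=(t-1)^2/(2(1+\varepsilon)^2)$, and suppose that $\mu_p(\mathcal G)\ge p^d$. For large $t$, Proposition 4.1 gives a $(t-1)$-coloring $c$ whose trace has measure greater than $1-1/r$.

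Cover a circle of length 1 by $r$ arcs of length $1-p$. For each $e\in S(c)$, choose an independent uniform point of the circle. Put $e$ in $Y_j$ if its point lies outside the $j$th arc. Each $Y_j$ has law $\mu_p$, and $Y_1\cap\dots\cap Y_r=\emptyset$.

By the union bound, with positive probability every $Y_j$ belongs to $\operatorname{tr}_{S(c)}\mathcal G$. Extend these sets to members of $\mathcal G$. Then $c$ properly colors their intersection, which is a contradiction. Hence $\mu_p(\mathcal G)<p^d$, and we let $\varepsilon$ tend to zero. ∎

**Remark 4.8.** Corollary 4.7 applies with $t=\chi(\mathsf H)$ whenever any $r$ members share a copy of $\mathsf H$. As in [2], one may instead use $t=\lceil\vartheta(\overline{\mathsf H})\rceil$, where $\vartheta$ is the Lovász function [19].

The graphs containing a fixed $K_t$ show that the exponent is asymptotically optimal in terms of $t$. The restriction $p\le1-1/r$ is necessary, by a construction of the kind used in [6]. Take all graphs in which every set of at least $n/t$ vertices has edge density greater than $1-1/r$. Any $r$ of them share an edge inside every such set, so their intersection has chromatic number greater than $t$. For fixed $t$ and $p>1-1/r$, Chernoff's inequality and a union bound show that this family has measure tending to 1 as $n\to\infty$.

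### 4.4 A prescribed number of colors

Fixed cliques remain nearly extremal when there are too few colors for a full trace. Let $\varphi$ be the piecewise linear function on $[0,\infty)$ with $\varphi(j)=\binom j2$ at the nonnegative integers, and put
$$\tau_k(x)=k\,\varphi(x/k).$$
For an integer $t$, the number $\tau_k(t)$ is the least number of monochromatic edges in a $k$-coloring of $K_t$. The graphs containing a fixed $K_t$ thus have density $2^{-\binom t2}$, and their largest trace over all $k$-colorings has density exactly $2^{-\tau_k(t)}$.

**Proposition 4.9.** *For $\varepsilon\in(0,1)$, there is $t_0$ such that the following holds for all integers $t\ge t_0$, $k\ge1$, and $n\ge1$. If $\mu(\mathcal G)\ge2^{-\binom t2}$, then some $k$-coloring $c$ satisfies*
$$\mu(\operatorname{tr}_{S(c)}\mathcal G)\ge(1-\varepsilon)\,2^{-\tau_k((1+\varepsilon)t)}.$$

*Proof.* Suppose first that $k\le\varepsilon t$. Since $\varphi(x)\ge x(x-1)/2$, we have $\tau_k((1+\varepsilon)t)\ge t^2/(2k)$, and (3) suffices.

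Now let $k>\varepsilon t$. Apply Lemma 4.5 with $p=1/2$, $d=t^2/2$, and $\delta=\varepsilon^2/8$. Then $m\le\delta t\le\varepsilon k/8$. Define
$$t_i=\Bigl\lceil\sqrt{2e_F(V_i)}\Bigr\rceil+1,\qquad t_*=\sum_it_i\le(1+3\delta)t,\qquad k_i=\Bigl\lceil\frac{t_i(k-m)}{t_*}\Bigr\rceil.$$
We have $k_i\ge1$, $\sum_ik_i\le k$, and
$$\frac{t_i}{k_i}\le\frac{t_*}{k-m}\le\frac{(1+3\varepsilon/8)\,t}{(1-\varepsilon/8)\,k}\le\frac{(1+\varepsilon)t}k.$$

The graph $F[V_i]$ has a proper $t_i$-coloring and at most $\binom{t_i}2$ edges. Permute its $t_i$ colors uniformly at random, and merge them according to an optimal $k_i$-coloring of $K_{t_i}$. The expected number of monochromatic edges is at most $\tau_{k_i}(t_i)$, so some outcome has no more than this.

Using separate palettes on the sets $V_i$, we obtain a $k$-coloring $c$ with
$$|S(c)\cap F|\le\sum_ik_i\,\varphi(t_i/k_i)\le\tau_k((1+\varepsilon)t).$$
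This coloring refines the one from Lemma 4.5, so the trace on $S(c)\setminus F$ has density at least $1-\delta$. Restoring one coordinate divides the density of a trace by at most 2. Restoring the coordinates in $S(c)\cap F$ proves the claim. ∎

For example, when $k=t/2$, the exponent in Proposition 4.9 is $(1/2+O(\varepsilon))t$. A fixed clique has exponent $t/2$, whereas (3) gives $t-1$.

Our argument leaves the lower-order terms in Corollary 4.6 undetermined.

**Question 4.10.** Is $\sigma_k=2^{-\binom{k+1}2}$ for every $k$, or at least for all sufficiently large $k$?

A positive answer for $k=2$ would derive the Simonovits–Sós bound from the trace property alone. A positive answer for large $k$ would do the same for the bound of Fang and Huang.
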